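# Revenue Management on Lines and Trees: Pooled Capacities, Constant Guarantees, and Pathwidth

Claude

*Autonomous unpublished manuscript*

We consider network revenue management when the resources are the edges of a forest, the itineraries are paths, and customers arrive independently over time with known probabilities. A single path gives the classical hotel problem, where a booking can be accepted whenever each of its days has a room left. To our knowledge, all earlier polynomial-time guarantees that cover every capacity level in this problem vanish as the maximum length of stay grows. We give a polynomial-time policy that obtains 1/4 of the optimal total expected revenue when the number of rooms is the same on all days, and 1/23 under arbitrary capacities. Constant guarantees also hold when customers with fixed dates choose among room types according to the multinomial logit model. On a forest of pathwidth $p$, where each customer considers at most one itinerary in each tree, the guarantee is $\Omega(1/p)$. We show that a polynomial dependence on $p$ is unavoidable. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, for any $\epsilon>0$ and all large $p$, no polynomial-time policy guarantees a $p^{-1/3+\epsilon}$ fraction on trees of pathwidth at most $p$, even with unit capacities and no customer choice.

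## 1. Introduction

A hotel, a railway or an airline sells products that draw on several perishable capacities at once, and it must answer each request before seeing the next. The optimal policy depends on the whole vector of remaining capacities, which puts it out of reach. For general networks, an efficient policy can secure a $1/(1+L)$ fraction of the optimal total expected revenue, where $L$ is the largest number of resources in a product (Ma et al. 2020).

Rusmevichientong et al. (2023) show that more can be done when each resource is a single room and each booking is an interval of days. The state of a room then breaks into free intervals that can be valued separately. Two of the directions they leave open motivate this paper. The first is to allow multiple units of capacity, with bookings that can be shifted between units. The second is to understand how the pattern of resource usage affects the performance of policies.

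We give performance guarantees in both directions. Our capacities are pooled, so a product can be sold whenever each of its resources has a unit left. This is the standard model for a hotel that assigns rooms at check-in or a train with unreserved seats. Pooling destroys the decomposition into free intervals, since a booking need not separate the days on its left from those on its right. Our itineraries are paths in a forest, which also covers branching railways and networks with a single hub.

**Main Contributions:** All of our guarantees are relative to the optimal dynamic policy, under independent and possibly nonstationary arrivals. Customers either request a single product or choose by the multinomial logit model among products in different components of the network.

*Constant Guarantees under Pooled Capacities.* For the classical hotel problem, we obtain 1/4 of the optimal total expected revenue with a constant number of rooms and 1/23 with arbitrary daily capacities. With choice among room types, the guarantees are 1/9 and 1/46 (Theorem 5.2). They do not depend on the number of rooms or the lengths of stay. Our policies never move a guest, although the benchmark may do so freely.

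*Value of Reassignment.* The key observation is that one room, operated online, can serve each booking of a pooled $C$-room hotel with probability $3/(8C)$ (Lemma 3.1). A related argument shows that reassigning guests can at most triple the optimal revenue. This bound holds under any substitutable choice model, when each room type has a constant capacity (Theorem 3.2).

*Policies for Trees.* On a forest of pathwidth $p$ with arbitrary capacities, we obtain a $1/(300p)$ fraction of the optimal revenue, or half of that with choice (Theorem 5.3).

*Hardness on Trees.* For any $\epsilon>0$ and all large $p$, approximating the optimal revenue within a factor of $p^{1/3-\epsilon}$ is NP-hard on trees of pathwidth at most $p$, even with unit capacities and no choice (Theorem 6.1). Thus, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, lines admit a constant guarantee and trees do not. The difficulty comes from the uncertainty, since the deterministic problem on trees has a constant-factor approximation (Chekuri et al. 2007).

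**Literature Review:** The closest positive results assume that each booking is tied to a physical unit when it is made. Hu and Wu (2025) obtain constant guarantees for the unit-capacity model of Rusmevichientong et al. (2023) under attraction choice models. Zhang et al. (2026) allow several copies of each resource and Markov chain choice, with one possible request type in each period. Their benchmark also assigns copies irrevocably. Zhu et al. (2023) study the same restriction for trains in an asymptotic regime. We borrow the linear programming description of free intervals from the first two papers, along with their use of independent virtual resources, which builds on Braverman et al. (2025). Our contribution on lines is the comparison with the pooled optimum. It rests on the online interval coloring algorithm of Kierstead and Trotter (1981).

For pooled capacities of at least $C$ on a line, Chawla et al. (2019) obtain a guarantee of order $C(\log\log L-\log C)/\log L$ when $C<\log L$, relative to the hindsight optimum. Extending Im and Wang (2011), they show that no constant guarantee against that benchmark is possible for fixed $C$. The usual deterministic linear program therefore cannot yield our results.

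On trees, Chawla et al. (2019) show that every policy can fall short of the hindsight optimum by a factor of $\Omega(\sqrt{L/\log L})$. Our hard instances share their bottom-up arrival order and the spirit of their charging argument, but we separate efficient policies from the optimal policy. Papadimitriou et al. (2024) and Hu and Wu (2025) give hardness results against the optimal policy in related models, for constants close to one.

**Organization:** Section 2 describes the model. Section 3 shows how one unit can follow a pooled policy. Section 4 turns this result into an upper bound, and Section 5 converts the upper bound into a policy. Section 6 gives the hardness result. Section 7 concludes.

## 2. Problem Formulation

The resources are the edges of a forest $G$. Edge $e$ has a positive integer capacity $c_e$. Product $j$ has revenue $r_j\ge0$ and uses one unit of each edge in its itinerary $A_j$, which is a path with at least one edge.

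The products are partitioned into menus $\mathcal J_k$, and $k(j)$ is the menu of product $j$. Throughout, **products on the same menu lie in different components of $G$**. In a hotel, each room type is a path whose edges are days, and a menu lists the same stay in each room type.

At time period $q\in\{1,\ldots,Q\}$, independently of the past, a customer with menu $k$ arrives with probability $\lambda_k^q$, where $\sum_k\lambda_k^q\le1$. We observe the menu and offer an assortment $S\subseteq\mathcal J_k$ of products with remaining capacity. The customer buys $j\in S$ with probability

$$\phi_j(S)=\frac{v_j}{v_{0k}+\sum_{j'\in S}v_{j'}},$$

where $v_j>0$ and $v_{0k}\ge0$. Let $a_j=\phi_j(\{j\})$. We have *independent demand* if each menu has one product and $v_{0k}=0$, so that we simply accept or reject requests. We set $\kappa=1$ under independent demand and $\kappa=1/2$ otherwise.

Let $\mathcal J_k(\boldsymbol s)$ be the products on menu $k$ that are feasible under remaining capacities $\boldsymbol s$. The optimal total expected revenue is $\mathsf{OPT}=V^1(\boldsymbol c)$, where $V^{Q+1}=0$ and

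$$V^q(\boldsymbol s)=V^{q+1}(\boldsymbol s)+\sum_k\lambda_k^q\max_{S\subseteq\mathcal J_k(\boldsymbol s)}\sum_{j\in S}\phi_j(S)\Big[r_j+V^{q+1}(\boldsymbol s-\boldsymbol 1_{A_j})-V^{q+1}(\boldsymbol s)\Big].\tag{1}$$

We may assume that $c_e\le Q$. A polynomial-time policy may draw from explicit rational distributions, and its input lists all products and time periods.

We call $G$ a *line network* if each component is a path. It has *constant capacities* if the capacity does not vary along any one path. Subpaths of a path are *intervals*, and two intervals *overlap* if they share an edge.

A *path decomposition* of $G$ is a sequence of vertex sets, called bags, such that each edge has both ends in some bag and each vertex lies in a nonempty run of consecutive bags. The *pathwidth* is the smallest possible maximum bag size, minus one. Paths and stars have pathwidth one. The pathwidth of a forest is at most logarithmic in its size, and an optimal decomposition can be found in polynomial time (Ellis et al. 1994).

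An efficient exact solution of (1) is unlikely even for a hotel with two rooms. Suppose that each day $\ell$ first receives a one-day request with very large revenue if $X_\ell=1$, where the $X_\ell$ are independent fair bits. Next, a request for all days arrives with integer revenue $R$. Finally, each day $\ell$ receives a one-day request with positive integer revenue $w_\ell$. Up to a term not depending on $R$, the optimal revenue is $\mathbb E[(R-\sum_\ell w_\ell X_\ell)^+]$. Raising $R$ by one increases it by $\mathbb P\{\sum_\ell w_\ell X_\ell\le R\}$. Computing $\mathsf{OPT}$ thus counts knapsack solutions, which is #P-hard.

## 3. Following a Pooled Policy with a Single Unit

The bookings of a pooled policy can always be packed into rooms in hindsight. We need to pack them as they arrive. Part (a) of the next lemma is due to Kierstead and Trotter (1981), and we include its short proof. Part (b) adds the exact selection rule of Ezra et al. (2022). Throughout the paper, $\alpha=3/8$.

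**Lemma 3.1 (Online Selection)** *Suppose that intervals of a path arrive one at a time and no edge lies in more than $\omega$ of them, where $\omega$ is a known integer.*

*(a) We can give each interval a level in $\{1,\ldots,\omega\}$ upon arrival so that the overlap graph within each level is a disjoint union of paths.*

*(b) There is a randomized online rule that keeps nonoverlapping intervals and, for every fixed sequence, keeps each interval with probability exactly $\alpha/\omega$.*

*Proof:* Give an arriving interval $I$ the smallest level $m\ge1$ such that every edge of $I$ lies in fewer than $m$ earlier intervals of level at most $m$. The value $m=\omega$ always qualifies.

If $I$ has level $m$, then some edge $e(I)\in I$ lies in at least $m-1$ earlier intervals of level at most $m-1$. No other interval of level $m$ contains $e(I)$. Otherwise, the later of the two would have found $m$ intervals of level at most $m$ on this edge.

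Order the intervals of level $m$ by the positions of these private edges. If two nonconsecutive intervals overlapped, then their union would cover the private edge of an interval between them. Thus, only consecutive intervals can overlap, proving (a).

For (b), choose one level uniformly at random and discard all others. Suppose that an interval of this level overlaps $d\le2$ earlier intervals of the level. If none of them was kept, then keep it with probability $\alpha/(1-\alpha)^d$, which is at most one. Otherwise, discard it.

We claim that each interval of the chosen level is kept with probability $\alpha$. Since the overlap graph has no cycles, the $d$ earlier neighbors lie in different components of the graph revealed before the arrival. Their decisions use disjoint sets of coins and are independent. By induction, none was kept with probability $(1-\alpha)^d$, and the claim follows. ∎

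The first consequence concerns policies that commit to a room at the time of booking. Only in the next theorem, we allow any *substitutable* choice model, meaning that $\phi_j(S)\le\phi_j(S')$ whenever $j\in S'\subseteq S$.

**Theorem 3.2 (Value of Reassignment)** *On a line network with constant capacities and substitutable choice, some policy that irrevocably assigns each sale to one physical unit obtains at least $\mathsf{OPT}/3$.*

The proof is in Appendix A. The theorem transfers guarantees for irrevocable assignments to the pooled model. For example, under their arrival model, the policies of Zhang et al. (2026) obtain $(1-1/e)/6$ of the pooled optimum with Markov chain choice and $1/6$ with logit choice. The next two sections handle general arrivals, varying capacities, and trees.

## 4. Upper Bound on the Optimal Revenue

We split the products into groups to which Lemma 3.1 applies and then describe each group by linear constraints. The proofs for this section are in Appendix B.

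### 4.1 Layers and Classes

**Lemma 4.1 (Layers)** *If $G$ has pathwidth $p\ge1$, then we can partition the products into at most $p$ layers in polynomial time, with the following property. Each layer has a collection of vertex-disjoint subtrees, each with a distinguished path called its spine. Every itinerary of the layer lies in one of these subtrees and contains a vertex of its spine.*

On a line network, we use one layer whose spines are the components. Fix a layer. The itinerary of product $j$ consists of a possibly empty interval $I_j$ of a spine and at most two *legs*, which are paths leading away from the spine.

We group the products with nonempty $I_j$ into *classes*. Each class $h$ has a load bound $\omega_h$ and an allotment of $n_h$ units.

- On a line network with constant capacities, each path forms one class. Both $n_h$ and $\omega_h$ equal its capacity.
- In general, for each spine and integer $m\ge0$, the products on that spine with $\min_{e\in I_j}c_e\in[2^m,2^{m+1})$ form one class. We set $n_h=\lceil2^{m-1}\rceil$ and $\omega_h=8n_h$.

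The ratio $\theta=\alpha n_h/\omega_h$ is common to all classes. It is $3/8$ in the first case and $3/64$ in the second. Grouping by bottleneck capacity is a standard device; see Epstein et al. (2009).

**Lemma 4.2 (Classes)** *Let $e$ be a spine edge. (a) Any feasible set of sales includes at most $\omega_h$ sales from class $h$ that use $e$. (b) The allotments of the classes containing a product that uses $e$ add up to at most $c_e$.*

### 4.2 Linear Program for a Layer

Let $x_j^q$ represent the probability of selling product $j$ at time period $q$, with $x_j^q=0$ for products outside the layer. For each class $h$, we also describe a single unit that follows the sales of that class. The variable $u_h^q(B)$ represents the probability that interval $B$ is a maximal free interval of this unit at the start of time period $q$. For $j\in h$ with $I_j\subseteq B$, the variable $y_j^q(B)$ represents the probability that this event occurs and the unit takes product $j$.

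Write $B\triangleleft(B',j)$ if $I_j\subseteq B'$ and $B$ is one of the at most two intervals left by removing $I_j$ from $B'$. We maximize $\sum_q\sum_jr_jx_j^q$ over nonnegative variables satisfying

$$u_h^1(B)=\mathbb 1\{B\text{ is the whole spine of class }h\},\tag{2}$$

$$u_h^{q+1}(B)=u_h^q(B)-\sum_{j\in h:\,I_j\subseteq B}y_j^q(B)+\sum_{j\in h}\ \sum_{B':\,B\triangleleft(B',j)}y_j^q(B'),\tag{3}$$

$$y_j^q(B)\le\lambda_{k(j)}^q\,a_j\,u_h^q(B)\qquad\text{for }j\in h,\ I_j\subseteq B,\tag{4}$$

$$x_j^q=\frac{\omega_h}{\alpha}\sum_{B\supseteq I_j}y_j^q(B)\qquad\text{for }j\in h,\tag{5}$$

$$\frac{x_j^q}{a_j}+\sum_{j'\in\mathcal J_{k(j)}\setminus\{j\}}x_{j'}^q\le\lambda_{k(j)}^q\qquad\text{for all }j,\tag{6}$$

$$\sum_q\ \sum_{j:\,e\in A_j}x_j^q\le c_e\qquad\text{for all }e.\tag{7}$$

Constraints (2)–(4) describe free intervals as in Hu and Wu (2025). Constraint (6) is the sales-based description of logit choice (Gallego et al. 2015). Constraint (5) links the single unit to the pooled policy. The program has polynomial size, and we denote its optimal value by $\mathsf Z$.

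**Proposition 4.3 (Upper Bound)** *The expected revenue that an optimal policy collects from the products of a layer is at most the value $\mathsf Z$ of that layer.*

In particular, some layer has $\mathsf Z\ge\mathsf{OPT}/p$, and on a line network $\mathsf Z\ge\mathsf{OPT}$.

## 5. Track Based Policy

We take the layer with the largest value $\mathsf Z$, fix an optimal solution of its program, and sell only its products. The policy maintains simulated units, which we call *tracks*.

Class $h$ has $n_h$ tracks, each starting with its whole spine free. Consider such a track $i$ at time period $q$. For $j\in h$, if $I_j$ lies in a maximal free interval $B$ of the track, then set $\pi_{ij}^q=y_j^q(B)/u_h^q(B)$. Set all other $\pi_{ij}^q$ to zero. Here and below, $0/0=0$.

The track *books* at most one product, choosing $j$ with probability $\pi_{ij}^q$. The interval $I_j$ then ceases to be free on the track, whether or not a real sale occurs. For each product $j$ with empty $I_j$ and each time period $q$, we add an auxiliary track. It books $j$ at that period with probability $\pi_{ij}^q=\theta x_j^q$ and books nothing else.

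Each track handles at most one product from each menu, and $\pi_{ij}^q\le\lambda_{k(j)}^qa_j$ by (4) and (6). Therefore $\sum_j\pi_{ij}^q\le1$, and

$$g_{ij}^q=\frac1{\lambda_{k(j)}^q}\Bigg[\frac{\pi_{ij}^q}{a_j}+\sum_{j'\in\mathcal J_{k(j)}\setminus\{j\}}\pi_{ij'}^q\Bigg]$$

lies in $[0,1]$. This quantity measures how much of the demand for product $j$ is claimed by track $i$.

Order the tracks arbitrarily and reverse the order with probability $1/2$ before the selling horizon begins. Write $i'\prec i$ if $i'$ precedes $i$. Given a parameter $\delta\in(0,1]$, consider the following experiment at each time period.

- **Draw Bookings:** The tracks draw their bookings independently. Each booking is independently *marked* with probability $\delta$.
- **Select a Sale:** Suppose that the first track to book is $i$ and it books $j$. If this booking is marked and $j$ has remaining real capacity, then sell $j$ with probability $\kappa\prod_{i'\prec i}(1-g_{i'j}^q)$. In all other cases, sell nothing.

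The experiment is convenient because its tracks evolve independently. It does not mention customers, so we must show that we can carry it out by offering assortments.

**Lemma 5.1 (Implementation)** *There is a polynomial-time policy under which the bookings, marks and sales have the same joint distribution as in the experiment.*

We call this policy the *track based policy*. On a line network, the allotments guarantee that every booking has real capacity, so we can mark all bookings.

**Theorem 5.2 (Performance on Lines)** *On a line network, the track based policy with $\delta=1$ obtains at least the following fraction of $\mathsf Z$, and hence of $\mathsf{OPT}$:*

*(a) $1/4$, for a single path with constant capacity and independent demand;*

*(b) $15\kappa/64$, for constant capacities;*

*(c) $\kappa/23$, for arbitrary capacities.*

*In each case, every sale can be assigned irrevocably to one physical unit.*

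The theorem also shows that $\mathsf Z$ is within a constant factor of $\mathsf{OPT}$ on line networks. On a tree, the legs have no allotments. We protect them by marking only some of the bookings.

**Theorem 5.3 (Performance on Forests)** *On a forest of pathwidth $p\ge1$ with arbitrary capacities, the track based policy with the general classes and $\delta=1/6$ obtains at least $\kappa\,\mathsf{OPT}/(300p)$.*

The proofs of these three results are in Appendix C.

## 6. Hardness on Trees

We now show that the dependence on the pathwidth must be polynomial.

**Theorem 6.1 (Hardness)** *Fix $\epsilon\in(0,1/3)$ and any sufficiently large $p$. Consider instances with independent demand and unit capacities on trees of pathwidth at most $p$, with at most $p$ edges in each itinerary. It is NP-hard to approximate $\mathsf{OPT}$ within a factor of $p^{1/3-\epsilon}$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time policy obtains $p^{-1/3+\epsilon}\,\mathsf{OPT}$ on all such instances.*

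We reduce from label cover. An instance has $N$ variables, each to be given one of $K$ labels. A constraint $f$ involves two distinct variables and has a set $R_f$ of allowed label pairs. Its weight is $\mu_f$, where $\sum_f\mu_f=1$. The *value* of the instance is the largest weight satisfied by a labeling.

We use the following result of Minzer and Zheng (2024). *For every $\epsilon>0$ and every sufficiently large power of two $K$, it is NP-hard to distinguish instances of value at least $1/2$ from instances of value at most $s=K^{-1+\epsilon}$.* As shown in Appendix D, we may assume that the constraints involving any one variable have total weight at most $3/N$.

**The Network:** The tree $T_0$ is a single leaf. For $h\ge1$, the root of $T_h$ is a *hub of height $h$*. It has one downward edge for each variable, called the *gate* of that variable. Below the gate of variable $u$ are $K$ *label edges* $(u,\ell)$, each leading to the root of a copy of $T_{h-1}$. Thus, $T_h$ has $M_h=(NK)^h$ leaves. The network is $T_K$, with unit capacities and $M=M_K$ leaves.

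**The Requests:** Consider a hub of height $h$, a constraint $f$ on variables $(u,u')$, and a pair $(\ell,\ell')\in R_f$. For each leaf below $(u,\ell)$ and each leaf below $(u',\ell')$, create a product whose itinerary joins the two leaves. Its revenue is $M_h/N=KM_{h-1}$. It has its own time period, at which it is requested with probability

$$\frac{N\mu_f}{12\,M_{h-1}^2}.$$

We order the time periods by increasing height.

To serve requests at a hub, a policy must have protected some of the subtrees below it, giving up earlier revenue there. A good labeling fills a constant fraction of the gates while protecting only one of the $K$ subtrees below each gate. This sacrifice is small enough to repeat at all $K$ heights. Without a good labeling, filling the gates requires many protected subtrees, and one sale cuts off all of those below its two gates.

**Proposition 6.2 (Revenue with a Good Labeling)** *If the label cover instance has value at least $1/2$, then $\mathsf{OPT}\ge KM/96$.*

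**Proposition 6.3 (Revenue without a Good Labeling)** *If the label cover instance has value at most $s$, then $\mathsf{OPT}\le2s^{1/3}KM$.*

We prove the two propositions and Theorem 6.1 in Appendix D.

Graphs that exclude a fixed forest as a minor have bounded pathwidth (Robertson and Seymour 1983). Theorems 5.3 and 6.1 therefore give a dichotomy for our model. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, a minor-closed family of forests admits a polynomial-time policy with a constant guarantee if and only if it omits at least one forest.

## 7. Conclusion

Pooling removes the exact decomposition that is available for a single room, but a single room still describes a pooled hotel up to a constant factor. This fact gave us constant guarantees on lines at every capacity level. On forests of large pathwidth $p$, the best polynomial-time guarantee lies between $\Omega(1/p)$ and $p^{-1/3+\epsilon}$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

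Several questions remain. We have not determined the correct exponent for trees. We have not optimized the constants, and we do not know whether the classical hotel problem has an approximation scheme. Lastly, our assumption on menus excludes customers who choose among different dates in the same room type.

## Appendix A: Value of Reassignment

We use a known sampling fact; see Feng et al. (2024).

**Lemma A.1 (Lowering Sales Probabilities)** *Under substitutable choice, if $0\le z_j\le\phi_j(S)$ for all $j\in S$, then some random subset of $S$ sells each $j$ with probability exactly $z_j$.*

*Proof:* We use induction on $|S|$, the empty set being trivial. By substitutability, we may delete any product with $z_j=0$. If there is none, then let $t=\min_jz_j/\phi_j(S)$ and offer $S$ with probability $t$. If $t<1$, then use the remaining probability to implement $(\boldsymbol z-t\boldsymbol\phi(S))/(1-t)$. This vector satisfies the hypothesis and has a zero entry. ∎

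**Proof of Theorem 3.2:** We simulate an optimal pooled policy on the real arrivals. On each path, we give its sales levels by Lemma 3.1(a), with $\omega$ equal to the capacity. We also give each sale the first of three colors not used by an earlier overlapping sale of the same level. There are at most two such sales, so a color is always available.

Choose one color uniformly at the start. When the simulated policy offers $S$, let $S'$ contain the products in $S$ that would receive the chosen color if sold. By substitutability and Lemma A.1, we can offer a random subset of $S'$ that sells each $j\in S'$ with probability $\phi_j(S)$.

If a real sale occurs, then record it as the simulated choice and assign it to the unit numbered by its level. Otherwise, draw the simulated choice from the distribution induced by $S$, conditioned on not buying from $S'$.

The simulation has the distribution of the optimal policy, whichever color was chosen. The real sales are exactly the simulated sales of that color, and those on one unit do not overlap. The expected revenue is therefore $\mathsf{OPT}/3$. ∎

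## Appendix B: Upper Bound on the Optimal Revenue

**Proof of Lemma 4.1:** Fix a path decomposition with bags of size at most $p+1$. We proceed in rounds. In each component of the remaining forest, choose one of its vertices in the first bag that meets it and one in the last such bag. The path joining them is its spine. Delete the vertices of all spines.

The bags meeting a connected subgraph are consecutive, so a spine meets every bag that meets its component. Thus, each round reduces the largest number of vertices that any component has in one bag. After $p$ rounds, this number is at most one, and no edge remains.

Place each product in the layer of the first round that deletes a vertex of its itinerary. The subtrees of that layer are the components at the start of the round. ∎

**Proof of Lemma 4.2:** Both statements are immediate for the classes used under constant capacities. Consider a general class with index $m$, and call a spine edge *narrow* if its capacity is less than $2^{m+1}$. Every interval of the class contains a narrow edge. If it contains $e$, then it contains the nearest narrow edge at or to the left of $e$, or the nearest at or to the right. Fewer than $2\cdot2^{m+1}\le8n_h$ sales can use these two edges, proving (a).

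If $c_e\in[2^m,2^{m+1})$, then only classes with indices $0,\ldots,m$ use $e$. Their allotments add up to at most $\sum_{m'=0}^m\lceil2^{m'-1}\rceil=2^m$, proving (b). ∎

**Proof of Proposition 4.3:** For products in the layer, let $x_j^q$ be the sales probabilities of an optimal policy. These satisfy (7). For any assortment $S$, the logit formula gives

$$\frac{\phi_j(S)}{a_j}+\sum_{j'\ne j}\phi_{j'}(S)\le1,$$

with equality if $j\in S$. Hence (6) holds.

For each class $h$, feed the intervals of its sales to the rule of Lemma 3.1(b), using $\omega=\omega_h$ and independent coins. Lemma 4.2(a) shows that the rule applies. Define $u_h^q(B)$ as the probability that $B$ is a maximal interval not covered by those kept before time period $q$. Define $y_j^q(B)$ as the probability that, in addition, $j$ is sold and kept at time period $q$.

Constraint (2) is clear. Constraint (3) holds because at most one interval is kept in each period, and it splits only the maximal free interval containing it. Given the past, including the earlier coins, product $j$ is sold with probability at most $\lambda_{k(j)}^qa_j$, which gives (4). Given the entire sequence of sales, each sale is kept with probability $\alpha/\omega_h$, which gives (5). The objective value of this feasible solution is the expected revenue from the layer. ∎

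## Appendix C: Performance Guarantees for the Track Based Policy

### C.1 Implementing the Experiment

**Proof of Lemma 5.1:** Fix the order of the tracks and the history before time period $q$, and omit the superscript $q$. Let $z_j$ be the probability that the experiment sells $j$. It is zero if $j$ lacks capacity. Otherwise,

$$z_j=\kappa\delta\sum_i\pi_{ij}\prod_{i'\prec i}\Big(1-\sum_{j'}\pi_{i'j'}\Big)(1-g_{i'j}).$$

For any numbers $b_i\in[0,1]$, telescoping gives $\sum_ib_i\prod_{i'\prec i}(1-b_{i'})\le1$. Fix a menu $k$ and $j\in\mathcal J_k$. We apply this inequality first with $b_i=g_{ij}$, using $\pi_{ij}\le\lambda_ka_jg_{ij}$. We then apply it with $b_i=\sum_{j'\in\mathcal J_k}\pi_{ij'}/\lambda_k$, which is at most $g_{ij}$ for every $j\in\mathcal J_k$. We obtain

$$z_j\le\kappa\lambda_ka_j,\qquad\sum_{j\in\mathcal J_k}z_j\le\kappa\lambda_k.\tag{8}$$

When a customer with menu $k$ arrives, we want to sell $j$ with probability $w_j=z_j/\lambda_k$. Under independent demand, we accept with probability $w_j\le1$.

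Otherwise, let $\bar t=\max_{j\in\mathcal J_k}w_j/v_j$ and $S_t=\{j\in\mathcal J_k:w_j/v_j\ge t\}$. Offer $S_t$, where $t\in(0,\bar t]$ is drawn with density $v_{0k}+\sum_{j\in S_t}v_j$. By (8), the total mass of this density is

$$v_{0k}\bar t+\sum_{j\in\mathcal J_k}w_j\le\tfrac12+\tfrac12.$$

With the remaining probability, offer nothing. Product $j$ is sold with probability $\int_0^{w_j/v_j}v_j\,dt=w_j$, and products lacking capacity are never offered.

The outcome of the period, which is a product or no sale, now has the same distribution as in the experiment. We draw the bookings and marks from their conditional distribution in the experiment given this outcome.

This draw takes polynomial time. The first booking track, its product, its mark and the outcome take polynomially many joint values, with explicit probabilities. Given these values, the later tracks are independent with their original distributions. Induction over time periods completes the proof. ∎

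### C.2 Lower Bound on the Sales Probabilities

From now on, we work with the experiment. The trajectories of different tracks, including their marks, are mutually independent and do not depend on the order.

For a track of class $h$, the probability that $B$ is a maximal free interval at time period $q$ is $u_h^q(B)$. This follows by induction from (2) and (3), since the track then books $j$ inside $B$ with probability $y_j^q(B)$. By (5) and the definition of the auxiliary tracks, every product satisfies

$$\sum_i\mathbb E[\pi_{ij}^q]=\theta x_j^q.\tag{9}$$

Fix $j$, $q$ and the order. Let $E_i$ be the event that track $i$ makes a marked booking of $j$ at time period $q$, so that $\mathbb P\{E_i\}=\delta\,\mathbb E[\pi_{ij}^q]$. Let $F$ be the event that $j$ lacks real capacity at that period. Define

$$Y_i=\mathbb 1\{\text{track }i\text{ books nothing at time period }q\}\,(1-g_{ij}^q),\qquad\tau_i=1-\mathbb E[Y_i].$$

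Since $\tau_i\le\sum_{j'}\mathbb E[\pi_{ij'}^q]+\mathbb E[g_{ij}^q]$, relations (6) and (9) give

$$\sum_i\tau_i\le\theta\sum_k\lambda_k^q+\theta\le2\theta.\tag{10}$$

Suppose that $\mathbb P\{F\cap E_i\}\le\eta\,\mathbb P\{E_i\}$ for every track and both orders. By the independence of the tracks, the probability of selling $j$ through track $i$ is

$$\kappa\,\mathbb E\Big[\mathbb 1_{E_i}(1-\mathbb 1_F)\prod_{i'\prec i}Y_{i'}\Big]\ \ge\ \kappa\,\mathbb P\{E_i\}\Big[\prod_{i'\prec i}(1-\tau_{i'})-\eta\Big].\tag{11}$$

The last product is at least $1-\sum_{i'\prec i}\tau_{i'}$. Each other track precedes $i$ with probability $1/2$, so by (10) its average over the two orders is at least $1-\theta$. Adding over the tracks and using (9), we get

$$\mathbb P\{j\text{ is sold at time period }q\}\ \ge\ \kappa\,\delta\,\theta\,(1-\theta-\eta)\,x_j^q.\tag{12}$$

### C.3 Line Networks

**Proof of Theorem 5.2:** Every real sale is a booking of some track, and each track books a spine edge at most once. By Lemma 4.2(b), at most $c_e$ tracks can book spine edge $e$. On the event $E_i$, track $i$ has not previously booked any edge of $I_j$. Hence all edges of $I_j$ have remaining capacity.

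A line network has no legs, so $\eta=0$. With $\delta=1$, inequality (12) gives the fraction $\kappa\theta(1-\theta)$. This equals $15\kappa/64$ for $\theta=3/8$ and $183\kappa/4096>\kappa/23$ for $\theta=3/64$, proving (b) and (c).

In case (a), let $C$ be the capacity. There are $C$ identically distributed tracks, so $\tau_i\le2\alpha/C$ by (10). By (11), product $j$ is sold at time period $q$ with probability at least

$$\frac{\alpha x_j^q}{C}\sum_{m=0}^{C-1}\Big(1-\frac{2\alpha}{C}\Big)^m\ \ge\ \frac{1-\exp(-3/4)}2\,x_j^q\ \ge\ \frac{x_j^q}4.$$

Finally, number the units of edge $e$ by $1,\ldots,c_e$. Under constant capacities, give each track its own unit. In general, give the tracks of the class with index $m$ the integers in $(2^{m-1},2^m]$. Assigning each sale to the unit of its track is feasible and never needs revision. ∎

### C.4 Forests

**Proof of Theorem 5.3:** We show that we can take $\eta=3\delta$. Condition on $E_i$. As above, the spine edges of $j$ have capacity, so only its legs matter. We check them at geometrically spaced capacities, a familiar technique in contention resolution; see Chekuri et al. (2014).

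Consider an edge $e$ off the spine, and let $w$ be the closest spine vertex in its subtree. Any itinerary of the layer that uses $e$ uses the entire path from $e$ to $w$. If its spine interval is nonempty, then $w$ is an endpoint of that interval. At most two nonoverlapping intervals can end at $w$, and an auxiliary track books at most once. Thus, each track makes at most two bookings that use $e$.

The same argument shows that, for each leg of $j$, at most one other booking of track $i$ shares an edge with that leg. Marks do not affect bookings, so the conditional probability that any such booking is marked is at most $2\delta$.

Now fix a leg. For each $m\ge0$, let $e_m$ be its edge closest to the spine with capacity in $[2^m,2^{m+1})$, if one exists. If some edge of the leg with capacity in this range is full, then at least $2^m$ sales use $e_m$.

Let $X_m$ count the marked bookings that use $e_m$, over the whole horizon and all tracks other than $i$. It is independent of $E_i$ and is a sum of independent variables with values in $\{0,1,2\}$. By (7), (9) and $\theta=3/64$,

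$$\mathbb E[X_m]\le\delta\theta\,2^{m+1}\le\frac{\delta\,2^m}{10},\qquad\operatorname{Var}(X_m)\le2\,\mathbb E[X_m].$$

Chebyshev's inequality gives

$$\mathbb P\{X_m\ge2^m\}\le\frac{\delta\,2^m/5}{(0.9\cdot2^m)^2}\le\frac{\delta}{4}\,2^{-m}.$$

These bounds add up to at most $\delta$ over all $m$ and both legs. Every sale is a marked booking, so $F$ requires either one of the marked bookings of track $i$ considered above or $X_m\ge2^m$ for some leg and some $m$. Hence we can take $\eta=3\delta$.

With $\delta=1/6$, inequality (12) shows that the expected revenue is at least

$$\kappa\cdot\frac16\cdot\frac3{64}\cdot\frac{29}{64}\,\mathsf Z\ \ge\ \frac{\kappa}{300}\,\mathsf Z\ \ge\ \frac{\kappa}{300p}\,\mathsf{OPT}.\qquad∎$$

## Appendix D: Hardness on Trees

We first justify the assumption on the weights. Start with an instance on $n$ variables, and let $d_u$ be the total weight of the constraints involving $u$, so that $\sum_ud_u=2$. Replace $u$ by $\lceil nd_u\rceil$ copies. Spread the weight of each constraint evenly over all pairs of copies of its two variables.

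The new instance has $N\le3n$ variables, each involved in weight at most $1/n\le3/N$. Its value is unchanged. An original labeling extends to the copies with the same satisfied weight. Conversely, choosing one copy of each variable independently and uniformly turns a labeling of the copies into an original labeling with the same expected satisfied weight. In particular, all request probabilities in Section 6 are at most $1/4$.

**Proof of Proposition 6.2:** Let $\sigma$ be a labeling that satisfies weight at least $1/2$. Call the label edges $(u,\sigma(u))$ *chosen*, at every hub. A hub is *active* if its path to the root contains no chosen edge. A request is *eligible* if its hub is active and the two label edges it uses at that hub are chosen. Consider the policy that accepts exactly the feasible eligible requests.

Fix an active hub of height $h$. The expected number of eligible arrivals there is at least $(N/12)\cdot(1/2)=N/24$. The expected number using any one of its gates is at most $(N/12)\cdot(3/N)=1/4$.

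There are no active hubs below a chosen edge, so no sale at a lower height shares an edge with these requests. An eligible request can therefore be blocked only by an earlier eligible arrival at the same hub through one of its two gates. This has probability at most $1/2$ and is independent of its own arrival. The expected revenue at the hub is thus at least $(N/48)(M_h/N)=M_h/48$.

The active hubs of height $h$ have a fraction $(1-1/K)^{K-h}$ of all leaves below them. Hence

$$\mathsf{OPT}\ge\frac M{48}\sum_{h=1}^K\Big(1-\frac1K\Big)^{K-h}=\frac{KM}{48}\Big[1-\Big(1-\frac1K\Big)^K\Big]\ge\frac{KM}{96}.\qquad∎$$

**Proof of Proposition 6.3:** Fix any policy and let $t=s^{-1/3}$. Call a leaf *$h$-alive* if, after all time periods of height at most $h$, no edge has been sold on the path to its ancestor hub of height $h$. All leaves are $0$-alive, and the set of $h$-alive leaves shrinks as $h$ grows.

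At a hub of height $h$, let $\rho_{u\ell}$ be the fraction of the leaves below label edge $(u,\ell)$ that are $(h-1)$-alive. These fractions are determined before any request of height $h$ arrives. Call the gate of $u$ *rich* if $\sum_\ell\rho_{u\ell}\ge t$ and *poor* otherwise. We classify each sale by the two gates that it uses at its own hub.

First, consider a sale of height $h$ with a rich gate. There are at least $tM_{h-1}$ leaves below this gate that are $(h-1)$-alive, and none of them is $h$-alive. Spread the revenue $KM_{h-1}$ evenly over these leaves, so that each receives at most $K/t$. A leaf is charged at most once, because it ceases to be alive at only one height and its gate at that height has unit capacity. On every sample path, these sales earn at most $KM/t$ in total.

Second, consider the sales with two poor gates at a given hub of height $h$. Both endpoints of such a sale must be $(h-1)$-alive. Conditional on the history before height $h$, the expected number of arrivals with these properties is

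$$\frac N{12}\sum_{\substack{f\text{ on }(u,u'):\\u,u'\text{ poor}}}\mu_f\sum_{(\ell,\ell')\in R_f}\rho_{u\ell}\,\rho_{u'\ell'}.\tag{13}$$

For a poor gate, we have $\sum_\ell\rho_{u\ell}/t<1$. We can therefore label the variables independently so that each poor $u$ receives label $\ell$ with probability at least $\rho_{u\ell}/t$. This labeling satisfies expected weight at most $s$, so (13) is at most $Nt^2s/12$.

The expected revenue from these sales at the hub is at most $M_ht^2s/12$. There are $M/M_h$ hubs at each height $h$, and there are $K$ heights. Combining the two types of sales gives

$$\mathsf{OPT}\le\frac{KM}{t}+\frac{KMt^2s}{12}=\frac{13}{12}\,s^{1/3}KM\le2s^{1/3}KM.\qquad∎$$

**Proof of Theorem 6.1:** Choose a power of two $K$ with $p/8<K\le p/4$. The tree $T_K$ has depth $2K$, so its itineraries have at most $4K\le p$ edges. Its root-to-leaf paths, listed in depth-first order, form a path decomposition with bags of size $2K+1$. Its pathwidth is therefore at most $p$. Since $K$ is fixed, the instance has polynomial size.

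The ratio between the bounds in Propositions 6.2 and 6.3 is

$$\frac{1}{192\,s^{1/3}}=\frac{K^{(1-\epsilon)/3}}{192},$$

which exceeds $4p^{1/3-\epsilon}$ for all large $p$. Approximating $\mathsf{OPT}$ within a factor of $p^{1/3-\epsilon}$ would distinguish the two cases of label cover, proving the first statement.

Finally, suppose that a polynomial-time policy always obtains $p^{-1/3+\epsilon}\,\mathsf{OPT}$. Its expected revenue is at least $8s^{1/3}KM$ in the first case and at most $2s^{1/3}KM$ in the second. Its realized revenue never exceeds $KM$, since each hub makes at most $N/2$ sales. Averaging a number of independent simulations that depends only on $s$ distinguishes the two cases with probability at least $2/3$. This gives $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎
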